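\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathrm{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\ord}{ord}

\title{Generic Controllability of Chemical Reactions\\ with Few Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which rate coefficients of a mass action reaction have to be control inputs for the Lie-algebra rank condition to hold almost everywhere? The question is answered here, for generic values of the other coefficients, for weakly reversible reactions without direct catalysts and for fully open reactions. It is necessary and sufficient that every species can be reached from the inputs in the species graph. In particular, a connected weakly reversible reaction with no direct catalyst and no empty complex is controlled by any one of its rate coefficients, whereas the known general bound on the number of inputs is the rank of the stoichiometric matrix. For every reaction admitting a nondegenerate positive equilibrium, the controllability distribution at generic equilibria is computed from the stoichiometry. For reversible and for fully open reactions, the resulting criterion also decides exact local controllability at generic equilibria with positive inputs.
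\end{abstract}

{\bf Keywords}: mass action kinetics, weak reversibility, controllability, Lie-algebra

\section{Introduction}

A reaction mechanism may have hundreds of steps, while an experimenter can act on very few of them. It is therefore important to know which rate coefficients are enough to control the reaction. Since the other coefficients are seldom known accurately, the answer should depend on the stoichiometry only.

Farkas \cite{Farkas} studied, by linearization at an equilibrium, the case in which every rate coefficient is an input. Drexler and T\'oth \cite{DT} used the Lie-algebra rank condition and raised the problem of finding the fewest inputs. They showed that $\rank\gamma$ suitably chosen inputs always suffice, where $\gamma$ is the stoichiometric matrix. They also gave a lower bound in terms of initializer steps and classes, and a single-input theorem for consecutive reactions. Other work uses inputs that act on every step, such as the temperature \cite{DVT} or a separate catalyst for each reversible pair \cite{Himeoka}.

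Graph criteria are classical for linear systems with generic parameters \cite{Lin,CM,Murota}. Nonlinear versions are known when the right-hand sides may be arbitrary functions compatible with a graph \cite{Angulo}, and for homogeneous polynomial systems with independent coefficients \cite{Pickard}. They do not settle the problem for reactions, where the monomials are prescribed and one rate coefficient occurs in several equations. We know of no general upper bound for weakly reversible reactions better than $\rank\gamma$.

We determine all the controlling input sets, and the least number of inputs, for weakly reversible reactions without direct catalysts. Unless stated otherwise, controllability is meant in the sense of the rank condition, as in \cite{DT}. The coefficients that are not inputs are generic. This restriction cannot be dropped, even for consecutive reactions.

Section \ref{sec:prelim} fixes the model. In Section \ref{sec:equil} we compute the controllability distribution at generic equilibria under a nondegeneracy condition (Theorem \ref{thm:equil}), and treat exact local controllability of reversible and fully open reactions (Theorem \ref{thm:exact}). Section \ref{sec:ae} contains the main result, on controllability almost everywhere (Theorem \ref{thm:main}), and the least number of inputs (Theorem \ref{thm:number}). In Section \ref{sec:consec} we pass from consecutive reactions to branching and merging ones in which every reactant is consumed. Examples and a discussion follow in Sections \ref{sec:examples} and \ref{sec:discuss}.

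\section{Kinetic equations and the rank condition}\label{sec:prelim}

\subsection{The controlled kinetic differential equation}

Consider the reaction
\[
\sum_{m=1}^M\alpha(m,r)\X_m\xrightarrow{k_r}\sum_{m=1}^M\beta(m,r)\X_m,\qquad r=1,\ldots,R.
\]
Put $\gamma=\beta-\alpha$, $S=\Ran\gamma$ and $s=\dim S$. The $r$th columns of the three matrices are $\alpha_r$, $\beta_r$ and $\gamma_r\ne0$. The species $\X_m$ is a \emph{reactant} of step $r$ if $\alpha(m,r)>0$, and the step \emph{changes} it if $\gamma(m,r)\neq0$. A reactant not changed by the step is a \emph{direct catalyst}. We assume that each species is changed by some step, since constant concentrations can be absorbed into the rate coefficients.

Species are identified with their indices. For a set $U$ of species, $v_U$ is the part of the vector $v$ indexed by $U$, and
\[
S^U=\{v\in S: v_U=0\}.
\]
Thus $S^U\ne S$ if $U\ne\emptyset$. Step $r$ changes $U$ if $(\gamma_r)_U\ne0$.

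The steps are the edges of a directed graph on the complexes. The reaction is \emph{reversible} if the reverse of each step is a step, and \emph{weakly reversible} if each step lies on a directed cycle. It is \emph{fully open} if it contains $0\to\X_m$ and $\X_m\to0$ for all $m$. The next notion includes all three.

\begin{Def}
A reaction is \emph{spanned by cycles} if the vectors $\gamma_r$ of the steps lying on directed cycles span $S$.
\end{Def}

Let $I\ne\emptyset$ be the set of steps whose rate coefficients are inputs. The control system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+\sum_{i\in I}g_i(x)u_i,\qquad g_r(x)=\gamma_rx^{\alpha_r},\qquad f=\sum_{r\notin I}k_rg_r.
\end{equation}
We put $W=\Span\{\gamma_i:i\in I\}$, and call a set $U$ of species \emph{unactuated} if $W\subseteq S^U$.

\subsection{The controllability distribution}

Let $[\varphi,\psi]=\psi'\varphi-\varphi'\psi$. The \emph{brackets} of (\ref{eq:sys}) are the vector fields $[h_1,[h_2,\ldots[h_n,g_i]\ldots]]$, where $n\ge0$, $i\in I$, and each $h_j$ is $f$ or an input field. Their values at $x$ span the controllability distribution $\Delta_C(x)\subseteq S$. A property holds \emph{generically} on a vector space if it holds outside the zero set of a nonzero polynomial.

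\begin{Def}
The reaction is \emph{controllable at $x$} if $\dim\Delta_C(x)=s$. The set $I$ \emph{controls} the reaction if this holds for generic $(k,x)$.
\end{Def}

The first notion is that of \cite{DT}; in control theory it is called the strong accessibility rank condition \cite{SJ}. The brackets are polynomials in $(k,x)$, so there are only two possibilities. If $I$ controls the reaction, then for generic $k$ the reaction is controllable almost everywhere. Otherwise it is controllable at no point, whatever $k$ is.

We use two standard facts.
\begin{enumerate}
\item[(D1)] On the positive orthant, the brackets generate the smallest module over the analytic functions that contains the $W$-valued fields and is closed under bracketing with them and with $f$. This follows from the Leibniz rule. Hence $g_i$ may be replaced by the constant field $\gamma_i$. We write $\Delta(f,W)$ for the distribution defined by an analytic drift $f$ and these constant fields. It does not change if a $W$-valued field is added to $f$.
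\item[(D2)] If $f(0)=0$, then $T=\Delta(f,W)(0)$ is invariant under $f'(0)$, because $[f,h](0)=-f'(0)h(0)$. By Nagano's theorem \cite{Nagano}, there is an analytic submanifold through $0$, with tangent space $T$ at $0$, to which $f$ and the constant fields in $W$ are tangent.
\end{enumerate}
For a linear drift $z\mapsto Az$, the distribution is the Kalman subspace $W+AW+A^2W+\cdots$.

\subsection{Reaction rates and time scales as parameters}

For $\kappa\in\R^R$ and $d\in\R^M$ put
\[
F_\kappa(y)=\sum_{r=1}^R\kappa_r\gamma_r(\mathbf 1+y)^{\alpha_r},\qquad J_\kappa=F_\kappa'(0)=\gamma\diag(\kappa)\alpha^\top,\qquad D=\diag(d).
\]
Given a positive point $x^*$ and constant inputs $u_i=k_i$, take $d_m=1/x_m^*$ and $\kappa_r=k_r(x^*)^{\alpha_r}$. The right-hand side of (\ref{eq:sys}) at $x^*+z$ is then $F_\kappa(Dz)$. Positive equilibria $(k,x^*)$ thus correspond to positive pairs $(\kappa,d)\in\ker\gamma\times\R^M$, a parametrization due to Clarke \cite{Clarke}. A \emph{generic equilibrium} is one that corresponds to a generic pair.

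\begin{Lem}\label{lem:onepoint}
If $\dim\Delta(F_\kappa\circ D,W)(z)=s$ for some real $\kappa$, $d$ and $z$, whose entries may be zero or negative, then $I$ controls the reaction.
\end{Lem}
\begin{proof}
Some $s\times s$ minor formed from brackets is a nonzero polynomial in $(\kappa,d,z)$. It is nonzero at a point with positive coordinates, and (D1) applies there.
\end{proof}

The scaling in the next proof is that of Fisher and Fuller \cite{FF}.

\begin{Lem}\label{lem:cycles}
Let the reaction be spanned by cycles, let $\kappa\in\ker\gamma$ be generic, and put $J=J_\kappa$. Then $J_{mm}\ne0$ for all $m$, and $JDS=S$ for generic $d$. Over the algebraic closure of the field $\R(d)$, the matrix $DJ$ has $s$ nonzero eigenvalues $\lambda_1,\ldots,\lambda_s$, and they are linearly independent over $\mathbb Q$.
\end{Lem}
\begin{proof}
First let $\kappa\in\ker\gamma$ be the sum of the indicator vectors of all directed cycles. For $v\in\R^M$ the sum $\sum_r\kappa_r\big((\beta_r\cdot v)^2-(\alpha_r\cdot v)^2\big)$ telescopes to zero. Hence
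\[
v^\top J_\kappa v=-\frac12\sum_r\kappa_r(\gamma_r\cdot v)^2,
\]
which is negative unless $v\perp S$. Consequently each principal minor of $J_\kappa$ indexed by linearly independent rows of $\gamma$ is nonzero. This remains true for generic $\kappa\in\ker\gamma$. In particular $J_{mm}\ne0$.

Choose independent rows $m_1,\ldots,m_s$, put $d_{m_j}=\varepsilon^j$, and set the other $d_m$ to zero. For $j\le s$, the $j$th elementary symmetric function of the eigenvalues of $DJ$ has order exactly $1+\cdots+j$ in $\varepsilon$. By the Newton polygon there are $s$ nonzero eigenvalues, of orders $1,\ldots,s$. They are also eigenvalues of $JD$, whose range lies in $S$, so $JDS=S$ for small $\varepsilon>0$, and hence generically. For a nonzero integer vector $n$, the product $\prod_\sigma\sum_jn_j\lambda_{\sigma(j)}$ over all permutations $\sigma$ is a polynomial in $d$. It is nonzero at the chosen point for small $\varepsilon>0$, which proves the independence.
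\end{proof}

\section{Controllability of chemical reactions at equilibria}\label{sec:equil}

Let $U$ be a set of species and $V$ its complement. We group the steps by the part $a$ of their reactant complex that lies outside $U$, and put
\[
S_a=\Span\{(\gamma_r)_U:(\alpha_r)_V=a\}\subseteq\R^U.
\]
The sum of these spaces is the projection of $S$ to $\R^U$. Accordingly,
\begin{equation}\label{eq:split}
F_\kappa(y)_U=\sum_a(\mathbf 1+y_V)^aF^a(y_U),
\end{equation}
where $F^a$ is a polynomial map with values in $S_a$.

\begin{Def}
The set $U$ is \emph{shielded} if the sum of the spaces $S_a$ is direct.
\end{Def}

The nondegeneracy condition of this section is
\begin{equation}\label{eq:reg}
J_\kappa DS+W=S\quad\text{for some }\kappa\in\ker\gamma\text{ and }d\in\R^M.
\end{equation}
It holds trivially if $W=S$. It holds for every $I$ if the reaction is spanned by cycles, or if it admits a positive equilibrium that is nondegenerate, i.e.\ whose Jacobian is invertible on $S$. The latter is the case precisely when the pairs $(k,x+S)$ with a positive equilibrium form a set with nonempty interior \cite[Theorem A]{Feliu}.

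\begin{Def}
Let $F:\R^M\to S$ be a polynomial map with $F(0)=0$. A set $U$ is \emph{frozen} for $F$ if it is unactuated and $F(y)_U=0$ whenever $y_U=0$.
\end{Def}

A union of frozen sets is frozen, so there is a largest one, possibly empty. For each unactuated $U$, being frozen for $F_\kappa$ is a linear condition on $\kappa$. Therefore a set frozen for a generic $\kappa\in\ker\gamma$ is frozen for all $\kappa\in\ker\gamma$. The same holds for the linear maps $J_\kappa$.

\begin{Lem}\label{lem:shield}
An unactuated shielded set is frozen for $F_\kappa$ for all $\kappa\in\ker\gamma$. If (\ref{eq:reg}) holds, the converse is also true.
\end{Lem}
\begin{proof}
For $c\in\R^R$ let $L_ac=\sum_{r:(\alpha_r)_V=a}c_r(\gamma_r)_U$. The set $U$ is shielded if and only if $(\gamma c)_U=0$ implies $L_ac=0$ for all $a$. By (\ref{eq:split}), an unactuated $U$ is frozen for $F_\kappa$ if and only if $L_a\kappa=0$ for all $a$. This gives the first statement.

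For the converse, take $\kappa$ and $d$ as in (\ref{eq:reg}) and put $A=J_\kappa D$. Since $U$ is frozen, $S^U$ contains $W$ and is invariant under $A$. The map induced by $A$ on $S/S^U$ is onto, hence injective, and it follows that $S^U=AS^U+W$. Suppose $(\gamma c)_U=0$. Then $\gamma c=Av+w$ with $v\in S^U$ and $w\in W$, so
\[
c=\diag(\kappa)\alpha^\top Dv+c'+\kappa',
\]
with $c'$ supported on $I$ and $\kappa'\in\ker\gamma$. Here $L_ac'=0$ because $U$ is unactuated, and $L_a\kappa'=0$ by assumption. As $v_U=0$, we get $L_ac=\big(a\cdot(Dv)_V\big)L_a\kappa=0$.
\end{proof}

For linear maps the next lemma is a structural controllability result of the type of \cite{CM,Murota}, and we borrow from that theory the use of a characteristic polynomial that is affine in each parameter. The nonlinear terms are handled through the response to an exponential input, a device from the theory of Volterra series \cite{Rugh}.

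\begin{Lem}\label{lem:key}
Let $F:\R^M\to S$ be a polynomial map with $F(0)=0$ and $F'(0)=J$, and suppose that $JDS+W=S$ for some $d$. Let $U$ be the largest frozen set of $F$. Then $\Delta(F\circ D,W)(0)\subseteq S^U$ for all $d$, with equality for generic $d$.
\end{Lem}
\begin{proof}
The inclusion holds because $F\circ D$ and the fields in $W$ are tangent to $S^U$.

Choose an invertible $D_0$ satisfying the hypothesis, and a linear map $K:\R^M\to W$ such that $JD_0+K$ is invertible on $S$. Adding $KD_0^{-1}y$ to $F(y)$ changes neither the distribution nor the frozen sets. So we may assume that $A=JD$ is invertible on $S$ over $\R(d)$.

Let $T$ be the span over $\R(d)$ of the values of the brackets at $0$. For generic real $d$ it specializes to $\Delta(F\circ D,W)(0)$. The spaces $T\subseteq S^U$ are $A$-invariant. Let $\chi_T$ and $\chi$ be the characteristic polynomials of $A$ on $T$ and on $S^U/T$. Their product divides
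\[
P(\lambda,d)=\det(\lambda-JD),
\]
so by Gauss's lemma they are polynomials in $(\lambda,d)$. Note that $P$ has degree at most one in each $d_m$. We have to show that $\chi=1$.

\emph{Step 1: the response to an exponential input.} Choose $b\in W$ whose support contains that of every vector of $W$. The equation
\begin{equation}\label{eq:exp}
\mu\tau\frac{dz}{d\tau}=F(Dz)+\tau b
\end{equation}
has a unique formal solution $z=\sum_{n\ge1}z^{(n)}\tau^n$ with coefficients in $\R(\mu,d)^M$. Indeed, with $y=Dz$, it amounts to
\begin{equation}\label{eq:rec}
(n\mu-JD)z^{(n)}=\varphi^{(n)},
\end{equation}
where $\varphi^{(1)}=b$, and $\varphi^{(n)}$ is a real polynomial in $y^{(1)},\ldots,y^{(n-1)}$. Let $Q$ be the set of those $m$ for which the series $y_m$ is nonzero, and let $n_m$ be its order in $\tau$. Since $\mu z^{(1)}\to b$ as $\mu\to\infty$, the complement of $Q$ is unactuated.

Differentiating $\mu D^{-1}\tau\,dy/d\tau=F(y)+\tau b$ with respect to $d_m$ gives
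\[
\Big(\mu D^{-1}\tau\frac{d}{d\tau}-F'(y)\Big)\frac{\partial y}{\partial d_m}=\frac{\mu}{d_m^2}\,\tau\frac{dy_m}{d\tau}\,e_m,
\]
where $e_m$ is the $m$th unit vector. Thus for $m\in Q$ there is a nonzero $c_m\in\R(\mu,d)$ with
\begin{equation}\label{eq:sens}
\frac{\partial y}{\partial d_m}=c_m\tau^{n_m}(n_m\mu D^{-1}-J)^{-1}e_m+O(\tau^{n_m+1}).
\end{equation}

\emph{Step 2: every species outside $U$ belongs to $Q$.} As $\mu\to\infty$, the vector $\mu(n_m\mu D^{-1}-J)^{-1}e_m$ tends to $(d_m/n_m)e_m$. Hence (\ref{eq:sens}) shows that the matrix $(\partial y_l/\partial d_m)_{l,m\in Q}$ has nonzero determinant. If a real polynomial vanishes at $y_Q$, then by the chain rule so do its partial derivatives. Repeating this, we see that the polynomial is zero. By (\ref{eq:exp}), for $l\notin Q$ the restriction of $F_l$ to $\R^Q$ vanishes at $y_Q$, so this restriction is zero. The complement of $Q$ is therefore frozen, and is contained in $U$.

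\emph{Step 3: $\chi$ does not depend on $d$.} Suppose that an irreducible factor $\pi$ of $\chi$ contains $d_m$; we take $\pi$ monic in $\lambda$. The action of $A$ on $S^U$ does not involve $d_U$, so $m\notin U$, and $m\in Q$. Since $P$ has degree at most one in $d_m$, the polynomial $\chi_T$ is free of $d_m$.

Put $n=n_m$. By (\ref{eq:sens}), the vectors $y^{(1)},\ldots,y^{(n-1)}$ are free of $d_m$, and so is $\varphi^{(n)}$. In the matrix of (\ref{eq:rec}) only the $m$th column contains $d_m$. Cramer's rule therefore gives
\[
z^{(n)}_m=\frac{C_1}{C_2\,P(n\mu,d)},
\]
with nonzero polynomials $C_1,C_2$ in $(\mu,d)$ that are free of $d_m$. The irreducible polynomial $\pi(n\mu,d)$ contains $d_m$, so it does not divide $C_1\prod_{j=1}^n\chi_T(j\mu,d)$. For generic real $d$ these two polynomials in $\mu$ have no common complex root. For such $d$, the function $z_m^{(n)}$ of $\mu$ has a pole at which none of $\chi_T(j\mu,d)$, $1\le j\le n$, vanishes.

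On the other hand, (\ref{eq:exp}) restricts to the submanifold given by (D2). Solving it up to order $n$ in local coordinates on this submanifold requires only the inverses of $j\mu-A|_T$ for $1\le j\le n$. By uniqueness the solution obtained is $z$. So each pole of $z^{(n)}$ is a root of one of these $\chi_T(j\mu,d)$, a contradiction.

Finally, setting $d=0$ shows that $\chi$ divides $\lambda^M$. Since $A$ is invertible on $S$, it follows that $\chi=1$.
\end{proof}

\begin{Thm}\label{thm:equil}
Assume (\ref{eq:reg}). Then there is a largest unactuated shielded set $U$, possibly empty. At every positive equilibrium $x^*$, the affine subspace $x^*+S^U$ is invariant for all inputs and $\Delta_C(x^*)\subseteq S^U$. At a generic positive equilibrium,
\[
\Delta_C(x^*)=S^U.
\]
If $U=\emptyset$, then the reaction is controllable at generic positive equilibria, and $I$ controls it. If $U\ne\emptyset$, then it is controllable at no positive equilibrium.
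\end{Thm}
\begin{proof}
By Lemma \ref{lem:shield}, for generic $\kappa\in\ker\gamma$ the frozen sets of $F_\kappa$ are exactly the unactuated shielded sets. So $U$ exists. It is frozen for every $\kappa\in\ker\gamma$, which gives the invariance and the inclusion. The equality in (\ref{eq:reg}) holds for generic $(\kappa,d)$. By Lemma \ref{lem:key}, the brackets span $S^U$ at the origin for some $(\kappa,d)\in\ker\gamma\times\R^M$, and hence for generic ones. If $U=\emptyset$, Lemma \ref{lem:onepoint} shows that $I$ controls the reaction.
\end{proof}

The special case $W=S$ gives the bound $\rank\gamma$ of \cite{DT}. We add three remarks.
\begin{enumerate}
\item The set $U$ can be found in polynomial time. Start from the largest unactuated set. As long as $(L_a\kappa)_m\ne0$ for some $m$, some $a$ and some $\kappa$ in a basis of $\ker\gamma$, delete $m$ and recompute the maps $L_a$. A deleted species belongs to no subset that is frozen for this $\kappa$.
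\item The pairs $(\kappa,d)$ and the pairs $(k,x+S)$ both form spaces of dimension $R+M-s$. Hence for almost all pairs $(k,x+S)$ the equality holds at every positive equilibrium.
\item The dimension of $\Delta_C$ is constant along trajectories \cite{SJ}, and the set where it equals $s$ is open. So controllability at $x^*$ extends to the whole domain of attraction of $x^*$.
\end{enumerate}

The rank condition alone does not allow one to reach a prescribed state. Let us call a positive equilibrium $(k,x^*)$ \emph{locally exactly controllable} if for each $\varepsilon>0$ there is a neighbourhood of $x^*$ in $x^*+S$ in which any point can be steered to any other in time $\varepsilon$, with $|u_i-k_i|\le\varepsilon$. For small $\varepsilon$ these inputs are positive. This property holds whenever the Kalman subspace of the linearization is $S$ \cite[Theorem 3.8]{Coron}.

\begin{Thm}\label{thm:exact}
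Let the reaction be reversible or fully open. If it has no nonempty unactuated shielded set, then its generic positive equilibria are locally exactly controllable. Otherwise none of its positive equilibria is.
\end{Thm}
\begin{proof}
Condition (\ref{eq:reg}) holds by Lemma \ref{lem:cycles}, and the second statement follows from the invariance in Theorem \ref{thm:equil}. For the first, apply Lemma \ref{lem:key} to the linear map $J_\kappa$, with $\kappa\in\ker\gamma$ generic. It suffices to show that its largest frozen set $U$ is shielded. By genericity,
\begin{equation}\label{eq:lin}
\sum_rc_r\alpha(m,r)(\gamma_r)_U=0\qquad\text{for all }c\in\ker\gamma,\ m\notin U.
\end{equation}

In a fully open reaction, each $e_r$ can be completed to an element of $\ker\gamma$ by adding a combination of inflow steps, and these have no reactants. So (\ref{eq:lin}) gives $\alpha(m,r)(\gamma_r)_U=0$. Thus $S_a=0$ for $a\ne0$, and $U$ is shielded.

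In a reversible reaction, let $c$ be the indicator vector of a step $r$ and its reverse. Then (\ref{eq:lin}) gives $\gamma(m,r)(\gamma_r)_U=0$, so a step that changes $U$ changes nothing else. Let $C$ be the space of vectors $c$ that are supported on the steps changing $U$ and satisfy $(\gamma c)_U=0$. Then $C\subseteq\ker\gamma$. By (\ref{eq:lin}), $C$ is invariant under $\diag(\alpha(m,\cdot))$ for all $m\notin U$. The coordinate projection to the steps with $(\alpha_r)_V=a$ is a polynomial in these diagonal matrices, so it preserves $C$. Hence $L_aC=0$ for all $a$, and $U$ is shielded.
\end{proof}

\section{Controllability of reactions spanned by cycles almost everywhere}\label{sec:ae}

A shielded set obstructs control at the equilibria, but it need not do so elsewhere. We show that, in a reaction spanned by cycles, only the following special shielded sets can obstruct it everywhere.

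\begin{Def}
A nonempty set $U$ of species is a \emph{block} if all the steps that change $U$ have the same reactant part $a$ outside $U$. The \emph{dimension} of the block is $\dim S_a$. The block is \emph{autonomous} if $a=0$.
\end{Def}

An unactuated block obeys an equation $\dot x_U=x_V^ah(x_U)$, so the other species affect only the speed at which it moves along its orbits. Autonomous blocks play, for species, the role that the initializer classes of \cite{DT} play for steps.

\begin{Lem}\label{lem:obstruction}
If a reaction has an unactuated block that is autonomous or has dimension at least two, then $I$ does not control it.
\end{Lem}
\begin{proof}
We have $f_U=x_V^ah(x_U)$ and $(g_i)_U=0$ for $i\in I$. If $a=0$, every bracket has zero $U$-part. In general, the fields whose $U$-part is a scalar function times $h(x_U)$ form a Lie-algebra, so the projection of $\Delta_C(x)$ to $\R^U$ has dimension at most one. In both cases of the lemma it is smaller than the projection $S_a$ of $S$.
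\end{proof}

In the next two lemmas the reaction is spanned by cycles. We fix a generic $\kappa\in\ker\gamma$ and write $F=F_\kappa$, $J=J_\kappa$ and $\partial_l=\partial/\partial y_l$. By Lemma \ref{lem:cycles}, $\Ran J=S$. In the coordinates $y=Dz$ the drift is $\Phi(y)=DF(y)$, and the input fields are $Db$, $b\in W$.

We shall use the formal slow manifold that arises when one species $m$ is much faster than the others (compare \cite{Fenichel}). Write $y=(y_m,\eta)$, and regard $t_l=d_l/d_m$, $l\ne m$, as formal variables. There is a power series $\Psi\in\R[[\eta,t]]$ without constant term such that
\begin{equation}\label{eq:slow}
F_m(\Psi,\eta)=\sum_{l\ne m}t_lF_l(\Psi,\eta)\,\partial_l\Psi .
\end{equation}
Indeed, $J_{mm}\ne0$, so the implicit function theorem gives $\Psi_0=\Psi|_{t=0}$. The terms of each higher degree in $t$ are obtained from the earlier ones on division by the unit $(\partial_mF_m)(\Psi_0,\eta)$. At $\eta=0$, equation (\ref{eq:slow}) says that $\Psi(0,t)$ times a unit is zero, so $\Psi(0,t)=0$.

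We call $G\in\R[[y]]^M$ \emph{$m$-tangent} if
\[
G_m(\Psi,\eta)=\sum_{l\ne m}t_lG_l(\Psi,\eta)\,\partial_l\Psi,
\]
that is, if $DG$ is tangent to the hypersurface $y_m=\Psi$. Note that $G$ does not depend on $t$. The $m$-tangent vectors form a module over $\R[[y]]$ that contains $F$.

The next proof uses a nonresonant normal form and conjugation of the eigenvalues. Such arguments are familiar from the study of invariant varieties of generic polynomial vector fields; see e.g.\ \cite{CP}.

\begin{Lem}\label{lem:normal}
If $I$ does not control the reaction, then there is a species $m$ such that every $b\in W$ is $m$-tangent.
\end{Lem}
\begin{proof}
Let $\K$ be the algebraic closure of $\R(d)$, and let $\mathcal B$ be the $\K$-span of the brackets of the drift $\Phi$ and the input fields $Db$. By Lemma \ref{lem:onepoint}, all $s\times s$ minors formed from elements of $\mathcal B$ vanish identically. This property is preserved by formal changes of coordinates.

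\emph{Step 1: the normal form.} By Lemma \ref{lem:cycles}, $DJ$ has rank $s$ and $s$ distinct nonzero eigenvalues, so it is diagonalizable. The formal Poincar\'e--Dulac theorem \cite[Chapter 5]{Arnold}, whose proof is algebraic and valid over $\K$, gives coordinates $(\zeta_1,\ldots,\zeta_s,\xi_1,\ldots,\xi_{M-s})$ in which $\Phi$ commutes with its linear part $\Phi_0=\sum_j\lambda_j\zeta_j\,\partial/\partial\zeta_j$. As the $\lambda_j$ are independent over $\mathbb Q$, this means that
\[
\Phi=\sum_j\Lambda_j(\xi)\zeta_j\frac{\partial}{\partial\zeta_j}+\sum_l\Xi_l(\xi)\frac{\partial}{\partial\xi_l},\qquad\Lambda_j(0)=\lambda_j.
\]

The hypersurface $\zeta_j=0$ is the only smooth formal $\Phi$-invariant hypersurface through $0$ with its tangent space, also over extensions of $\K$. To see this, write such a hypersurface as $\zeta_j=\psi$, where $\psi$ is a series in the other coordinates. Invariance gives $\Phi\psi=\Lambda_j\psi$. If $\psi\ne0$, its lowest homogeneous part is an eigenfunction of $\Phi_0$ for $\lambda_j$ that does not contain $\zeta_j$. This contradicts the independence.

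\emph{Step 2: all input fields are tangent to one of these hypersurfaces.} Consider vector fields modulo terms of degree greater than $n$. On this finite-dimensional space $[\Phi_0,\cdot]$ is the semisimple part of $[\Phi,\cdot]$, and hence a polynomial in it. So the image of $\mathcal B$ contains, with each element, its components in the eigenspaces of $[\Phi_0,\cdot]$.

Suppose that some $Db$ is not tangent to $\zeta_j=0$. Then its expansion in powers of $\zeta$ contains a term
\[
Y_j=\theta(\xi)\zeta^\nu\frac{\partial}{\partial\zeta_j},\qquad\theta\ne0,\quad\nu_j=0.
\]
This term has eigenvalue $\sum_l\nu_l\lambda_l-\lambda_j$. The coefficient of $\lambda_j$ here is $-1$, so no other term has the same eigenvalue. Hence $Y_j$ is approximated to any order by elements of $\mathcal B$. If this happened for all $j=1,\ldots,s$, sufficiently good approximations of $Y_1,\ldots,Y_s$ would have a nonzero $s\times s$ minor. So there is a $j$ such that every $Db$ is tangent to $\zeta_j=0$.

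\emph{Step 3: this hypersurface is conjugate to a slow manifold.} The minimal polynomial $\pi$ of $\lambda_j$ over $\R(d)$ divides the homogeneous polynomial $P(\lambda,d)=\det(\lambda-DJ)$, so it is a homogeneous polynomial in $(\lambda,d)$. Since $\lambda_j\ne0$, it contains some $d_m$. Then $P/\pi$ is free of $d_m$. It is also homogeneous, of degree $q$ say, and monic in $\lambda$.

Form $\Psi$ for this $m$. Let $\mathbb E$ be the algebraic closure of the field of fractions of $\R[[t]][d_m]$. It contains $\R(d)$ via $d_l=d_mt_l$. By (\ref{eq:slow}), the series $h=y_m-\Psi\in\mathbb E[[y]]$ divides $\Phi h$. Comparing linear terms, we find that $h'(0)$ is a left eigenvector of $DJ$, with eigenvalue
\[
\lambda^*=d_m\Big(J_{mm}-\sum_{l\ne m}t_lJ_{lm}\,\partial_l\Psi(0,t)\Big).
\]
The value of $P/\pi$ at $\lambda^*$ is $d_m^q(J_{mm}^q+O(t))\ne0$. Hence $\pi(\lambda^*,d)=0$, and there is an embedding of $\K$ into $\mathbb E$ over $\R(d)$ that sends $\lambda_j$ to $\lambda^*$. It fixes $\Phi$ and the fields $Db$. The eigenvalue is simple, so after this embedding the invariant hypersurfaces $h=0$ and $\zeta_j=0$ have the same tangent space. They coincide by Step 1. Thus every $Db$ is tangent to $h=0$.
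\end{proof}

\begin{Lem}\label{lem:block}
If every $b\in W$ is $m$-tangent, then
\[
U=\{m\}\cup\{l\ne m:\partial_l\Psi\ne0\}
\]
is an unactuated block.
\end{Lem}
\begin{proof}
The main point is the following claim: \emph{if $G$ is $m$-tangent and its coefficients lie in $S$, then $G_U=\rho F_U$ for some $\rho\in\R[[y]]$.}

Setting $t=0$ gives $G_m(\Psi_0,\eta)=0$. Since $F_m$ is a unit times $y_m-\Psi_0$, we have $G_m=\rho F_m$ for some $\rho$. The vector $H=G-\rho F$ is $m$-tangent and $H_m=0$, so
\begin{equation}\label{eq:H}
\sum_{l\in U\setminus\{m\}}H_l(\Psi,\eta)\,t_l\partial_l\Psi=0.
\end{equation}
We have to show that $H_U=0$.

Suppose first that $\Psi=\Psi_0$. Comparing the coefficients of the $t_l$ in (\ref{eq:slow}) shows that $y_m-\Psi_0$ divides $F_l$ for all $l\in U$. So the rows of $J$ indexed by $U$ are multiples of the $m$th row. As $\Ran J=S$, a vector $v\in S$ with $v_m=0$ has $v_U=0$. Hence $H_U=0$.

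Now let $\Psi\ne\Psi_0$. Order the exponent vectors of the monomials in $t$ by total degree, and lexicographically within each degree. For a nonzero series in $t$ with coefficients in $\R[[\eta]]$, let $\ord$ be its least exponent. This order is additive on products. Put
\[
\omega=\ord(\Psi-\Psi_0),\qquad \nu^l=\ord(t_l\partial_l\Psi)\quad(l\in U\setminus\{m\}).
\]
The $l$th entry of $\nu^l$ is positive. Apply $t_l\,\partial/\partial t_l$ to (\ref{eq:slow}), and write $\Theta=t_l\,\partial\Psi/\partial t_l$. With $F$ and its derivatives evaluated at $(\Psi,\eta)$, we get
\[
\Big(\partial_mF_m-\sum_{j\ne m}t_j\,\partial_mF_j\,\partial_j\Psi\Big)\Theta-\sum_{j\ne m}t_jF_j\,\partial_j\Theta=F_l\,t_l\partial_l\Psi.
\]
The factor in parentheses is a unit. So if $\Theta\ne0$, the left-hand side has order $\ord\Theta$, and $\ord\Theta\ge\nu^l$. In other words:
\begin{equation}\label{eq:order}
\text{every exponent in $\Psi$ with positive $l$th entry is at least }\nu^l.
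\end{equation}

If $H_l\ne0$, let $p_l$ be the multiplicity of $y_m-\Psi_0$ as a factor of $H_l$. The corresponding term of (\ref{eq:H}) is then nonzero, of order $p_l\omega+\nu^l$. Thus if $H_U\ne0$, two terms must have the same order:
\[
p_l\omega+\nu^l=p_j\omega+\nu^j,\qquad j\ne l,\quad\nu^j\le\nu^l.
\]
The exponent $\nu^j-e_j$ occurs in $\Psi$ and is smaller than $\nu^l$. By (\ref{eq:order}), the $l$th entry of $\nu^j$ is zero. Therefore $(p_j-p_l)\omega=\nu^l-\nu^j$ has positive $l$th entry. Hence $p_j>p_l$, and $\omega$ has positive $l$th entry. Since $\omega$ occurs in $\Psi$, (\ref{eq:order}) gives
\[
\omega\ge\nu^l=\nu^j+(p_j-p_l)\omega>\omega.
\]
This contradiction proves the claim.

Apply the claim to $b\in W$ and evaluate at $y=0$. We get $b_U=0$, so $U$ is unactuated.

Let $V$ be the complement of $U$. The series $\Psi$ does not contain $y_V$. Setting $y_V=0$ in (\ref{eq:slow}) thus shows that $G=F|_{y_V=0}$ is $m$-tangent. So $G_U=\rho F_U$, and the coefficient of $y_m$ in the $m$th component gives $\rho(0)=1$. It follows that $F_U$ vanishes for $y_U=0$, so $U$ is frozen. As $\kappa$ is generic, $U$ is shielded by Lemma \ref{lem:shield}.

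We may therefore compare the $S_a$-components of $G_U=\rho F_U$. By (\ref{eq:split}),
\[
F^a(y_U)=\rho(y)(\mathbf 1+y_V)^aF^a(y_U)\qquad\text{for all }a.
\]
Hence $F^a\ne0$ for only one $a$, and $F_U$ has values in this $S_a$. Since $\Ran J=S$, the values of $F_U$ span the whole direct sum. So all the other summands are zero, and $U$ is a block.
\end{proof}

\begin{Def}
The \emph{species graph} has an edge $m\to l$ whenever some step has $\X_m$ as a reactant and changes $\X_l$. A \emph{source component} is a strongly connected component of this graph that no edge enters from outside.
\end{Def}

\begin{Thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item If a reaction is spanned by cycles and has no unactuated block, then $I$ controls it.
\item Let the reaction be weakly reversible without direct catalysts, or fully open. Then $I$ controls it if and only if every species can be reached in the species graph from a species changed by a step in $I$ (paths of length zero are allowed).
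\end{enumerate}
\end{Thm}
\begin{proof}
The first statement follows from Lemmas \ref{lem:normal} and \ref{lem:block}.

The autonomous blocks are exactly the nonempty sets that no edge enters from outside. So the graph condition says that there is no unactuated autonomous block. By the first statement and Lemma \ref{lem:obstruction}, it remains to show that in the two classes every block $U$ is autonomous.

In a fully open reaction, the step $\X_m\to0$ with $m\in U$ shows that $a=0$. In the other class, take a cycle through a step that changes $U$. Some step $r$ of this cycle increases a species of $U$. This species is a reactant of the next step of the cycle. That step changes it, because there are no direct catalysts. Both steps therefore change $U$, and $(\alpha_r)_V=a=(\beta_r)_V$. If $a\ne0$, step $r$ would have a direct catalyst.
\end{proof}

Call a reaction \emph{connected} if its species cannot be split into two nonempty sets so that each step involves species of only one of them.

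\begin{Thm}\label{thm:number}
For a weakly reversible reaction without direct catalysts, the least size of a controlling set $I$ is the number of source components. If, in addition, the reaction is connected and the empty complex does not occur in it, then any single rate coefficient controls it.
\end{Thm}
\begin{proof}
By Theorem \ref{thm:main}, $I$ controls the reaction if and only if each source component is changed by a step in $I$. Each source component is changed by some step, so it suffices to show that no step changes two of them. If a step has a reactant, this reactant belongs to every source component that the step changes. If it has none, the species it changes are the reactants of the next step on a cycle. That step changes all of them, so they lie in one strongly connected component.

Suppose that the empty complex does not occur, and let $U$ be a source component. A step involving a species of $U$ changes $U$. Its reactant complex therefore consists of species of $U$, and it is nonempty. So the preceding step on a cycle also involves $U$. Going backwards around the cycle, we see that all its complexes consist of species of $U$. By connectedness $U$ contains all species, and every step changes it.
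\end{proof}

\section{Controllability of branched consecutive reactions}\label{sec:consec}

Consecutive reactions have no positive equilibria. Lemma \ref{lem:key} can still be used for them, because Lemma \ref{lem:onepoint} allows some $d_m$ to vanish. Chemically, these species are present in large excess.

\begin{Def}
Step $r$ \emph{consumes} $\X_m$ if $\gamma(m,r)<0$. A reaction is \emph{branched consecutive} if each step has a reactant and consumes all its reactants, and the steps can be numbered so that no reactant of a step occurs in a later step. Its \emph{initializers} are the steps whose reactants occur in no other step.
\end{Def}

This class contains every consecutive reaction of \cite{DT} in which all reactants are consumed. It also allows chains that split and merge, and any number of initializers.

\begin{Thm}\label{thm:consec}
Suppose that the steps can be numbered so that each step $r\notin I$ consumes a species $m(r)$ which is a reactant of no other step, a product of some earlier step, and a product of no later step. Then $I$ controls the reaction. A branched consecutive reaction is controlled by $I$ if and only if $I$ contains all its initializers.
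\end{Thm}
\begin{proof}
Put $\kappa_i=1$ for $i\in I$, and determine $\kappa_r$ for $r\notin I$ recursively from $(\gamma\kappa)_{m(r)}=0$. The assumptions give $\kappa_r>0$. Let $E$ be the coordinate projection to the species $m(r)$, and let $\tilde f(z)=F_\kappa(EDz)$. The field $\tilde f$ and its brackets $h$ with constant fields depend only on $Ez$, and $E\tilde f(0)=0$. So $[\tilde f,h](0)=-J_\kappa ED\,h(0)$. Thus $\Delta(\tilde f,W)(0)$ contains the Kalman subspace of $J_\kappa ED$ and $W$.

We apply Lemma \ref{lem:key} to the linear map
\[
J_\kappa Ey=\sum_{r\notin I}\kappa_r\,\alpha(m(r),r)\,y_{m(r)}\gamma_r.
\]
The matrix $(\gamma(m(r),j))_{r,j\notin I}$ is triangular with nonzero diagonal, so $J_\kappa ES+W=S$. Let $U$ be frozen for this map. We show by induction that no step $r$ changes $U$. For $r\in I$ this is part of the definition. For $r\notin I$, the species $m(r)$ is changed by an earlier step, so $m(r)\notin U$, and taking $y=e_{m(r)}$ gives $(\gamma_r)_U=0$. Hence $U=\emptyset$, and the Kalman subspace is $S$ for generic $d$. Lemma \ref{lem:onepoint} proves the first statement.

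In a branched consecutive reaction, each step other than an initializer has a species $m(r)$ as required. The reactants of an initializer outside $I$ form an unactuated autonomous block, so Lemma \ref{lem:obstruction} gives the converse.
\end{proof}

\section{Examples}\label{sec:examples}

The reaction
\begin{align*}
\mathrm{H+O_2}&\rightleftharpoons\mathrm{OH+O},&\mathrm{O+H_2}&\rightleftharpoons\mathrm{OH+H},\\
\mathrm{OH+H_2}&\rightleftharpoons\mathrm{H_2O+H},&\mathrm{H+OH}&\rightleftharpoons\mathrm{H_2O}
\end{align*}
has $\rank\gamma=4$, so the bound of \cite{DT} is four inputs. By Theorem \ref{thm:number}, any one of its eight rate coefficients controls it. Moreover, if a step changes a shielded set $U$, then this step and its reverse have the same reactant part outside $U$, so the step changes nothing else. Hence the only nonempty shielded set here is the set of all species. By Theorem \ref{thm:exact}, any one coefficient makes the generic positive equilibria locally exactly controllable.

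Next consider the cycle
\[
\X_1+\X_2\to\X_2+\X_3\to\X_1+\X_3\to0\to\X_1+\X_2.
\]
Add the pair $\X_2\rightleftharpoons\X_4$, and let the input be the coefficient of $\X_2\to\X_4$. Then $s=4$, and each $\kappa\in\ker\gamma$ takes a common value $c$ on the four steps of the cycle. The first row of $J_\kappa$ is $(-2c,0,0,0)$, so the linearization is uncontrollable at every positive equilibrium. However, none of the sets $\{1\}$, $\{3\}$, $\{1,3\}$ is shielded. By Theorem \ref{thm:equil}, the rank condition holds at generic positive equilibria.

Now add $\X_1\rightleftharpoons\X_4$ to the cycle instead, with the coefficient of $\X_1\to\X_4$ as the input. For $U=\{2,3\}$, the steps with the reactant $\X_1$ span the line of $(0,1)$, and those with no reactant outside $U$ span the line of $(1,0)$. So $U$ is shielded, and $\dim\Delta_C\le2$ at every positive equilibrium. None of $\{2\}$, $\{3\}$, $\{2,3\}$ is a block, so by Theorem \ref{thm:main} we have $\dim\Delta_C=4$ almost everywhere for generic $k$.

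An unactuated block of dimension one that is not autonomous may or may not be an obstruction. In the weakly reversible reaction
\[
0\xrightarrow{k_1}\X_1\xrightarrow{k_2}\X_2\xrightarrow{k_3}0,\qquad\X_2+\X_3\xrightarrow{k_4}\X_2\xrightarrow{k_5}\X_2+\X_3,
\]
the set $\{3\}$ is the only unactuated block, both for $I=\{1\}$ and for $I=\{2\}$. For $I=\{1\}$, successive brackets give the directions $e_1$, $e_2$ and $(k_5-k_4x_3)e_3$, so $I$ controls the reaction. For $I=\{2\}$, the function
\[
x_1+x_2-\frac{k_3}{k_4}\log|k_5-k_4x_3|
\]
has time derivative $k_1$ for every input. Its differential annihilates all brackets, so $I$ does not control the reaction.

Finally, exceptional rate coefficients do occur. The reaction
\[
\X_1\xrightarrow{k_1}\X_2+\X_3,\qquad\X_2\xrightarrow{k_2}\X_3,\qquad\X_3\xrightarrow{k_3}\X_4
\]
is consecutive in the sense of \cite{DT}, and $I=\{1\}$ controls it by Theorem \ref{thm:consec}. If $k_3=2k_2$, however, then $w=x_3-x_2$ satisfies $\dot w=-k_3w$ for every input, and the reaction is controllable at no point. The single-input theorem of \cite{DT} therefore also needs a genericity assumption on the rate coefficients.

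\section{Discussion}\label{sec:discuss}

For weakly reversible reactions without direct catalysts, and generic rate coefficients, the least number of inputs is the number of source components of the species graph. For a connected reaction of this kind without the empty complex it is one, however large $\rank\gamma$ is, and the input can be placed on any step.

Two kinds of obstruction have appeared. Under the nondegeneracy condition (\ref{eq:reg}), unactuated shielded sets account exactly for the loss of rank at generic equilibria. In reactions spanned by cycles, a loss of rank at all points requires an unactuated block.

Theorem \ref{thm:main} and Lemma \ref{lem:obstruction} leave one case undecided among reactions spanned by cycles: there are unactuated blocks, and all of them have dimension one and are not autonomous. Section \ref{sec:examples} shows that both answers occur in this case. We have also not decided exact local controllability for weakly reversible reactions that are neither reversible nor fully open. There the rank condition may hold at an equilibrium through nonlinear terms alone, so the linear test is not enough.

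\end{document}
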